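\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coroll}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{example}[theo]{Example}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\LCFL}{\mathrm{LOGCFL}}
\newcommand{\FCFL}{\mathrm{L}^{\mathrm{LOGCFL}}}
\newcommand{\DB}{\mathbf{DB}}
\newcommand{\var}{\mathit{var}}
\newcommand{\atoms}{\mathit{atoms}}
\newcommand{\qw}{\mathit{qw}}
\newcommand{\hw}{\mathit{hw}}
\newcommand{\tp}{\mathit{top}}

\title{\bf Short Proofs for Query Width and Hypertree Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query width and hypertree width measure how far a conjunctive query is from
being acyclic. Gottlob, Leone, and Scarcello proved that it is $\NP$-complete
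to decide whether the query width is at most $4$. We give a short,
self-contained proof that works for every fixed bound $k\geq 2$. It rests on one
observation: a single variable suffices to exclude any given set of atoms as an
inner label of a reduced decomposition. We also reprove their positive results
for fixed $k$: (a) hypertree width at most $k$ is recognizable in $\LCFL$, and a
decomposition is computable in functional $\LCFL$; (b) queries of hypertree
width at most $k$ can be evaluated efficiently; (c) for $k\geq 2$, these queries
properly include those of query width at most $k$. The algorithm for (a) is
theirs, but our proof of its correctness needs no normal form.
\end{abstract}

\section{Introduction and Overview of Results}

\subsection{Conjunctive Queries and Their Width}

Evaluating a Boolean conjunctive query is $\NP$-complete~\cite{CM}, but takes
polynomial time if the query is \emph{acyclic}~\cite{Yan}, that is, if its atoms
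can be arranged in a tree in which the occurrences of each variable are
connected. Chekuri and Rajaraman~\cite{CR} allowed up to $k$ atoms at each vertex
of the tree, and called the least possible $k$ the \emph{query width} $\qw(Q)$.

\begin{example}
The query $\mathit{ans}\leftarrow r(X,Y)\wedge s(Y,Z)\wedge t(Z,X)$ is cyclic.
Its query width is $2$: put the first two atoms at one vertex, and the third at
an adjacent vertex.
\end{example}

They asked whether bounded query width can be recognized in polynomial time.
Gottlob, Leone, and Scarcello~\cite{GLS} showed that this is $\NP$-complete for
the bound $4$, and that it becomes tractable for a more liberal measure, the
\emph{hypertree width} $\hw(Q)$. The present paper simplifies both proofs.

\subsection{The Negative Result}

We prove the following statement, whose case $k=4$ is the theorem of~\cite{GLS}.

\begin{center}
\fbox{For each fixed $k\geq 2$, it is $\NP$-complete to decide whether
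$\qw(Q)\leq k$.}
\end{center}

Query width $1$ means acyclicity~\cite{CR}, which can be tested in linear
time~\cite{TY}, so no value of $k$ is left open. We know of no earlier proof for
$k=2$ or $k=3$. Recent work~\cite{JKLPW} quotes the result for $k=4$.

The proof in~\cite{GLS} builds a ``strict 3-partitioning system'', analyzes a
gadget of eight atoms, and then determines the shape of a decomposition in eight
further steps. The same general plan underlies the hardness proof for a different
measure, generalized hypertree width $2$~\cite{FGP,GLPR}. In both, a set of
auxiliary variables can be covered only by prescribed combinations of atoms, and
gadgets force this set to be covered along a path.

For query width, the gadgets are unnecessary. After contracting edges, no label
of a decomposition is contained in an adjacent label. Let $F$ be a set of atoms,
and add a variable to exactly the atoms \emph{outside} $F$. A vertex labeled $F$
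lacks this variable, while all its neighbours have it. Such a vertex must
therefore be a leaf. Thus we may simply prescribe which labels are allowed at
inner vertices. This replaces both the partitioning system and the gadget. The
cost is one variable for each excluded label, which is polynomial for fixed $k$.

From~\cite{GLS} we keep the use of auxiliary variables to restrict labels, and
the layout of a chain of blocks with spare atoms attached as leaves. We reduce
from a list colouring problem on a path. Misra et al.~\cite{MSVV} proved it
$\NP$-complete, as a problem of allocating goods, by a reduction from a
satisfiability problem that uses separators (see also~\cite{IP}). We include a
short reduction of that kind, so that only the $\NP$-hardness of SAT is assumed.

\subsection{The Positive Results}

The following results are due to~\cite{GLS}, where the strictness in statement~3
is illustrated for $k=2$.

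\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
Let $k\geq 1$ be fixed.
\begin{enumerate}
\item Deciding $\hw(Q)\leq k$ is in $\LCFL$. A decomposition of width at most
$k$, if there is one, is computable in functional $\LCFL$, hence in polynomial
time.
\item For queries with $\hw(Q)\leq k$, Boolean evaluation is $\LCFL$-complete,
and the full answer is computable in time polynomial in the size of input and
output.
\item Every query satisfies $\hw(Q)\leq \qw(Q)$. If $k\geq2$, some query
satisfies $\hw(Q)\leq k<\qw(Q)$.
\end{enumerate}
\end{minipage}}
\end{center}

Most of the work lies in statement~1. In~\cite{GLS}, a normal form theorem and
ten lemmas lead up to the correctness of the algorithm. Later algorithms also
rely on normal forms~\cite{GLPR,GLOP,LOPSG}. We keep the algorithm of~\cite{GLS},
and read its choices directly off an \emph{arbitrary} decomposition, by looking
at the topmost vertex that meets the current component. Correctness then takes
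two short lemmas. The ingredients are familiar: recursion on components goes back
to~\cite{ACP}, and following a connected set down a tree is the usual strategy in
the games of~\cite{ST,GLSgame}. Statement~2 is derived as in~\cite{GLS} from known
results on acyclic queries. Statement~3 is a by-product of our reduction.

\subsection{Structure of the Paper}

Section~2 fixes notation and states the results we cite. Section~3 proves the
negative result and uses none of these results. Section~4 proves statements 1
and~2, and Section~5 proves statement~3.

\section{Preliminaries}

\subsection{Databases and Queries}

A database $\DB$ is a finite set of ground atoms. A \emph{(conjunctive) query}
$Q$ is a rule $\mathit{ans}(\mathbf u)\leftarrow A_1\wedge\dots\wedge A_m$ whose
head variables all occur in the body. It is \emph{Boolean} if the head has no
variables. We put $\atoms(Q)=\{A_1,\dots,A_m\}$, and write $\var(\cdot)$ for the
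set of variables of an atom, a set of atoms, or a query. A substitution
\emph{satisfies} an atom if it maps it into $\DB$. The \emph{answer} of $Q$
consists of the images of $\mathbf u$ under the substitutions that satisfy all
of $\atoms(Q)$.

A set of vertices of a tree is \emph{connected} if it contains the path between
any two of its members. Intersections of such sets are connected. A vertex is
\emph{inner} if it has at least two neighbours. The inner vertices form a
connected set. A \emph{join tree} of $Q$ is a tree on $\atoms(Q)$ in which the
atoms containing any given variable form a connected set, and $Q$ is
\emph{acyclic} if it has a join tree.

\subsection{The Class LOGCFL}

A problem is in $\LCFL$ if it has a logspace reduction to a context-free
language. This class is contained in $\mathrm{NC}^2$, and hence in $\mathrm P$.
\emph{Functional} $\LCFL$, written $\FCFL$, comprises the functions computed by
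logspace transducers with an oracle in $\LCFL$.

\begin{prop}\label{prop:logcfl}
\begin{enumerate}
\item[]
\item[(a)] {\rm\cite{Ruz}} A problem is in $\LCFL$ if and only if it is
recognized by a logspace alternating Turing machine that has an accepting
computation tree of polynomial size on every positive instance.
\item[(b)] {\rm\cite{Imm,Sze}} Both reachability and non-reachability in graphs
are in nondeterministic logspace.
\item[(c)] {\rm\cite{GLScert}} $\LCFL$ is closed under $\FCFL$ reductions.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:acyclic}
Evaluation of acyclic Boolean queries is $\LCFL$-complete under logspace
reductions~{\rm\cite{GLSacyc}}. The answer of an acyclic query is computable in
time polynomial in the size of input and output~{\rm\cite{Yan}}.
\end{prop}

Propositions~\ref{prop:logcfl}(c) and~\ref{prop:acyclic} are needed only for
Corollary~\ref{cor:eval}.

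\section{Query Decompositions}

\subsection{Query Width and Reduced Decompositions}

\begin{defn}[\cite{CR,GLS}]
Let $T$ be a tree whose vertices $p$ carry labels
$\lambda(p)\subseteq\atoms(Q)\cup\var(Q)$. A variable \emph{occurs at} $p$ if it
belongs to $\lambda(p)$ or to an atom in $\lambda(p)$. The pair
$\langle T,\lambda\rangle$ is a \emph{query decomposition} of $Q$ if
\begin{enumerate}
\item[(Q1)] for each atom, the vertices whose labels contain it form a nonempty
connected set;
\item[(Q2)] for each variable, the vertices at which it occurs form a connected
set.
\end{enumerate}
Its \emph{width} is $\max_p|\lambda(p)|$, and $\qw(Q)$ is the least width of a
query decomposition of $Q$.
\end{defn}

Call a decomposition \emph{reduced} if its labels contain only atoms and no label
is a subset of the label of an adjacent vertex. The next lemma is routine. The
removal of variables from labels is due to~\cite{GLSacyc}.

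\begin{lem}\label{lem:reduced}
If $\qw(Q)\leq k$, then $Q$ has a reduced query decomposition of width at most
$k$ with at most $|\atoms(Q)|+1$ vertices.
\end{lem}

\begin{proof}
Take a decomposition of width at most $k$, and suppose that a variable $X$ is a
member of some label. By (Q1) and (Q2), there are equal or adjacent vertices
$p,q$ such that $X\in\lambda(p)$ and some atom $A\in\lambda(q)$ contains $X$.
Replace $X$ by $A$ in $\lambda(p)$. This preserves (Q1) and (Q2), because $X$
still occurs at $p$, and whatever is new at $p$ was already present at $q$.
Repeat until labels contain only atoms. Then, while there is an edge $pq$ with
$\lambda(p)\subseteq\lambda(q)$, contract it and keep the label $\lambda(q)$. The
result is reduced, and the width has not grown.

Choose a root. Every other vertex holds an atom that its parent lacks, and by
(Q1) it is the unique topmost vertex holding that atom. This bounds the number of
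vertices.
\end{proof}

\subsection{Recognizing Query Width $k$ is NP-complete for Every $k\geq2$}

Let $L_1,\dots,L_n$, with $n\geq2$, be nonempty finite sets of colours, called
\emph{lists}. A \emph{colouring} chooses $c_i\in L_i$ for each $i$. It is
\emph{convex} if the positions that receive any one colour are consecutive.

\begin{lem}[cf.~\cite{MSVV}]\label{lem:colour}
It is $\NP$-hard to decide whether a sequence of lists has a convex colouring.
\end{lem}

\begin{proof}
Consider a CNF formula without empty clauses. The colours are its variables, its
literal occurrences, and two separators $\#$ and $\#'$. An occurrence $o$ of $x$
or $\neg x$ has the list $\{x,o\}$. The list of a clause is the set of its
literal occurrences. Arrange the lists in the order
\[
\text{positive occurrences},\quad \{\#\},\quad \text{clauses},\quad \{\#'\},\quad
\text{negative occurrences},
\]
where the first and the last part are each sorted by variable.

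Given a satisfying assignment, choose from $\{x,o\}$ the colour $x$ if $o$ is
true, and $o$ otherwise. For each clause choose a true occurrence. Each colour
$x$ is then used on consecutive positions, and every other colour at most once.

Conversely, take a convex colouring. No colour appears on both sides of a
separator. So if a clause receives $o$, the list $\{x,o\}$ receives $x$. Since
$x$ cannot appear in both the first and the last part, no two occurrences chosen
by clauses are complementary. Making them all true satisfies the formula.
\end{proof}

\begin{theo}\label{theo:np}
For each fixed $k\geq2$, it is $\NP$-complete to decide whether a conjunctive
query has query width at most $k$. This holds even for Boolean queries without
constants.
\end{theo}

\begin{proof}
\emph{1. Membership.} Guess a decomposition of the size given by
Lemma~\ref{lem:reduced}, and check it.

\emph{2. Hardness.} Given lists $L_1,\dots,L_n$, we construct a Boolean query
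$Q$. It has one atom for each colour, which we identify with that colour, and a
\emph{block} $B_i$ of $k+1$ further atoms for each position $i$. All atoms have
different relation symbols. A set of atoms is \emph{$i$-admissible} if it
consists of $k-1$ atoms of $B_i$ and one colour of $L_i$. It is \emph{admissible}
if it is $i$-admissible for some $i$; this $i$ is unique because $k\geq 2$. The
variables of $Q$ are the following.
\begin{itemize}
\item \emph{Links} $Y_0,\dots,Y_n$. Each atom of $B_i$ contains the links
$Y_{i-1}$ and $Y_i$ and no others. Colours contain no links.
\item A \emph{guard} $X_F$ for each set $F$ of at most $k$ atoms that is not
admissible. It is contained in exactly the atoms outside $F$.
\end{itemize}
As $k$ is fixed, $Q$ is computable in polynomial time. We claim that
$\qw(Q)\leq k$ if and only if the lists have a convex colouring.

\medskip
(\emph{If part.}) Given a colouring $c_1,\dots,c_n$, take a path
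$v_1,\dots,v_n$, and label $v_i$ with $c_i$ and $k-1$ atoms of $B_i$. Give each
remaining atom a leaf of its own, attached to $v_i$ if the atom is in $B_i$, and
to $v_1$ if it is a colour.

Each guard $X_F$ occurs at every $v_i$, since $\lambda(v_i)$ has $k$ elements and
differs from $F$, and so is not contained in $F$. Each link occurs at one vertex
or two consecutive vertices of the path. Each variable of an attached leaf also
occurs at its neighbour. Hence (Q2) holds. If the colouring is convex, then (Q1)
holds as well.

\medskip
(\emph{Only if part.}) Let $\langle T,\lambda\rangle$ be a reduced decomposition
of $Q$ of width at most $k$. Let $U_i$ be the set of inner vertices whose label
is $i$-admissible.

\begin{description}
\item[FACT 1:] \emph{Every inner vertex lies in exactly one $U_i$.}

Otherwise some inner vertex $p$ has a label $F$ that is not admissible. Since the
decomposition is reduced, each neighbour of $p$ holds an atom outside $F$. Thus
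$X_F$ occurs at two neighbours of $p$ but not at $p$, contrary to (Q2).

\item[FACT 2:] \emph{Each $U_i$ is connected, and so is $U_i\cup U_{i+1}$ for
$i<n$.}

By Fact 1, $U_i$ is the set of inner vertices at which both $Y_{i-1}$ and $Y_i$
occur, and $U_i\cup U_{i+1}$ is the set of inner vertices at which $Y_i$ occurs.
By (Q2), both are intersections of connected sets.

\item[FACT 3:] \emph{Each $U_i$ is nonempty.}

The block $B_i$ does not fit into one label, so it meets the labels of two
different vertices. Both $Y_{i-1}$ and $Y_i$ occur all along the path between
them. Since $Q$ has more than $2k$ atoms, $T$ has at least three vertices, so
this path contains an inner vertex. That vertex lies in $U_i$.
\end{description}

Thus $U_1,\dots,U_n$ are disjoint subtrees, and an edge joins each of them to the
next. Linking these edges inside the subtrees gives a path that visits
$U_1,\dots,U_n$ in this order. Pick $v_i\in U_i$ on this path, and let
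$c_i\in L_i$ be the unique colour in $\lambda(v_i)$. If $h<i<j$ and $c_h=c_j$,
then (Q1) puts this colour in $\lambda(v_i)$, so it equals $c_i$. The colouring
is convex.
\end{proof}

\section{Hypertree Decompositions of Fixed Width are Easy to Find}

\subsection{Hypertree Width}

\begin{defn}[\cite{GLS}]
Let $T$ be a rooted tree with labels $\chi(p)\subseteq\var(Q)$ and
$\lambda(p)\subseteq\atoms(Q)$. Write $T_p$ for the subtree rooted at $p$, and
$\chi(T_p)$ for the union of its $\chi$-labels. The triple
$\langle T,\chi,\lambda\rangle$ is a \emph{hypertree decomposition} of $Q$ if
\begin{enumerate}
\item[(H1)] each atom $A$ satisfies $\var(A)\subseteq\chi(p)$ for some $p$;
\item[(H2)] the set $\{p\mid X\in\chi(p)\}$ is connected for each variable $X$;
\item[(H3)] $\chi(p)\subseteq\var(\lambda(p))$ for each $p$;
\item[(H4)] $\var(\lambda(p))\cap\chi(T_p)\subseteq\chi(p)$ for each $p$.
\end{enumerate}
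Its \emph{width} is $\max_p|\lambda(p)|$, and $\hw(Q)$ is the least width of a
hypertree decomposition of $Q$.
\end{defn}

\subsection{Decomposable Sets}

Fix $k\geq1$ and a query $Q$. Consider the graph on $\var(Q)$ in which two
variables are adjacent if some atom contains both. A nonempty set of variables is
\emph{connected} if it induces a connected subgraph. The \emph{components} of a
set are its maximal connected subsets. Let $N(C)$ be the set of variables outside
$C$ that have a neighbour in $C$. The next definition restates the algorithm
\texttt{k-decomp} of~\cite{GLS}.

\begin{defn}
A \emph{move} for a connected set $C$ is a set $S$ of at most $k$ atoms with
$N(C)\subseteq\var(S)$ and $C\cap\var(S)\neq\emptyset$. By recursion on $|C|$,
the move is \emph{winning} if all components of $C-\var(S)$ are decomposable, and
$C$ is \emph{decomposable} if it has a winning move.
\end{defn}

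Let $S$ be a move for $C$, and let $D$ be a component of $C-\var(S)$. No variable
of $N(D)$ lies in $C-\var(S)$, so
\begin{equation}\label{eq:N}
N(D)\ \subseteq\ N(C)\cup(C\cap\var(S))\ \subseteq\ \var(S).
\end{equation}

\begin{lem}\label{lem:complete}
If $\hw(Q)\leq k$, then every component of $\var(Q)$ is decomposable.
\end{lem}

\begin{proof}
Let $\langle T,\chi,\lambda\rangle$ be any hypertree decomposition of width at
most $k$. For a connected set $C$, the vertices whose $\chi$-labels meet $C$ form
a subtree, by (H1) and (H2). Let $\tp(C)$ be its topmost vertex. We show by
induction on $|C|$:
\[
\text{if } N(C)\subseteq\chi(\tp(C)), \text{ then $C$ is decomposable.}
\]
This suffices, because $N(C)=\emptyset$ for each component $C$ of $\var(Q)$.

Put $p=\tp(C)$ and $S=\lambda(p)$. By (H3), $S$ is a move for $C$. Since
$C\subseteq\chi(T_p)$, condition (H4) gives $C\cap\var(S)\subseteq\chi(p)$. Let
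$D$ be a component of $C-\var(S)$, and put $q=\tp(D)$, a vertex of $T_p$.
Consider $X\in N(D)$. By~\eqref{eq:N}, $X\in\chi(p)$. Also, $X$ shares an atom
with a variable of $D$, so by (H1) we have $X\in\chi(q')$ for some $q'$ in $T_q$.
The path from $p$ to $q'$ contains $q$, so $X\in\chi(q)$ by (H2). Hence $D$ is
decomposable by induction, and $S$ is winning.
\end{proof}

Conversely, suppose that all components of $\var(Q)$ are decomposable. Choose a
winning move $S_C$ for each decomposable set $C$. The \emph{witness tree} has a
root with empty labels, whose children are the components of $\var(Q)$. Every
other vertex $C$ has the components of $C-\var(S_C)$ as its children, and has the
labels
\[
\lambda(C)=S_C,\qquad \chi(C)=N(C)\cup(C\cap\var(S_C)).
\]
We say that the variables of $C\cap\var(S_C)$ are \emph{removed} at $C$. The
children of $C$ partition the rest of $C$, so each variable is removed at exactly
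one vertex.

\begin{lem}\label{lem:sound}
The witness tree is a hypertree decomposition of $Q$ of width at most $k$.
\end{lem}

\begin{proof}
(H1) An atom without variables is covered by the root. For any other atom $A$,
take a deepest vertex $C$ with $C\cap\var(A)\neq\emptyset$. The variables of $A$
inside $C$ belong to no child, so they are removed at $C$. The others lie in
$N(C)$.

(H2) If $X\in\chi(D)$ is not removed at $D$, then $X\in N(D)$. In that case $D$
is not a child of the root, and by~\eqref{eq:N} the $\chi$-label of its parent
contains $X$. Walking upwards, we thus keep $X$ in the label until we reach the
unique vertex at which $X$ is removed.

(H3) and the bound on the width hold because $S_C$ is a move.

(H4) This is trivial at the root. Each vertex $D$ of $T_C$ is a subset of $C$, so
$\chi(T_C)\subseteq C\cup N(C)$. The variables of $S_C$ in $C\cup N(C)$ belong to
$\chi(C)$.
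\end{proof}

\subsection{The LOGCFL Algorithm}

\begin{theo}\label{theo:logcfl}
For each fixed $k\geq1$, deciding whether $\hw(Q)\leq k$ is in $\LCFL$. If so, a
hypertree decomposition of width at most $k$ is computable in $\FCFL$.
\end{theo}

\begin{proof}
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, we must test whether all
components of $\var(Q)$ are decomposable. As in~\cite{GLS}, we give components
short names. For a set $R$ of at most $k$ atoms and a variable $X\notin\var(R)$,
let $[R,X]$ be the component of $\var(Q)-\var(R)$ that contains $X$. The pair
$R,X$ fits into logarithmic space. The components of $\var(Q)$ are the sets
$[\emptyset,X]$. If $S$ is a move for $C$, then by~\eqref{eq:N} the components of
$C-\var(S)$ are the sets $[S,X]$ with $X\in C-\var(S)$. Membership in a named set
is a reachability question. By Proposition~\ref{prop:logcfl}(b), its answer can
be guessed and verified in logarithmic space and polynomial time.

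\emph{1. Decision.} Given a name of $C$, an alternating machine performs the
following round. It guesses $S$ and checks that $S$ is a move for $C$. It then
branches universally over those $X\in C-\var(S)$ that are the least variable of
$[S,X]$ in input order, and starts a new round on $[S,X]$ for each. It accepts if
there is no such $X$. This machine uses logarithmic space and accepts exactly the
decomposable sets. Each round of an accepting computation removes a variable that
no other round removes, so there are at most $|C|$ rounds, each needing
polynomially many configurations. By Proposition~\ref{prop:logcfl}(a),
decomposability of named sets is in $\LCFL$. An initial universal branching over
the sets $[\emptyset,X]$ gives the same for $\hw(Q)\leq k$.

\emph{2. Computation.} With an oracle for membership and decomposability, a
logspace transducer can find the lexicographically first winning move of a named
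decomposable set $C$. Take this move as $S_C$. The transducer prints the root of
the witness tree. Then, for each variable $X$, it descends through the vertices
containing $X$ until $X$ is removed, storing only the names of the current vertex
and its parent. If $X$ is the least variable removed there, it prints that
vertex, its labels, and its parent. Each vertex is printed exactly once.
\end{proof}

\begin{coroll}\label{cor:eval}
Fix $k\geq 1$. Evaluation of Boolean queries with $\hw(Q)\leq k$ is
$\LCFL$-complete. The answer of any query with $\hw(Q)\leq k$ is computable in
time polynomial in the size of input and output.
\end{coroll}

\begin{proof}
Compute a decomposition by Theorem~\ref{theo:logcfl}. For each vertex $p$, list
the substitutions on $\var(\lambda(p))$ that satisfy $\lambda(p)$ and all atoms
$A$ with $\var(A)\subseteq\chi(p)$. Let the relation $r_p$ be their projection on
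$\chi(p)$. This takes logarithmic space, since each substitution is determined by
at most $k$ facts of $\DB$. Replace the body of $Q$ by
$\bigwedge_p r_p(\chi(p))$. By (H1) and (H3) the satisfying substitutions are
unchanged, and by (H2) the new query is acyclic. The upper bounds now follow from
Propositions~\ref{prop:acyclic} and~\ref{prop:logcfl}(c). Hardness is inherited
from acyclic queries, since a join tree with $\chi(A)=\var(A)$ and
$\lambda(A)=\{A\}$ is a hypertree decomposition of width~$1$.
\end{proof}

\section{Hypertree Width vs Query Width}

\begin{theo}
\begin{enumerate}
\item[]
\item[(a)] Every query $Q$ satisfies $\hw(Q)\leq\qw(Q)$.
\item[(b)] For each $k\geq2$, some query $Q$ satisfies $\hw(Q)\leq k<\qw(Q)$.
\end{enumerate}
\end{theo}

\begin{proof}
Suppose that a tree is labeled by sets of atoms so that every atom appears and
(Q2) holds. Choose any root and put $\chi(p)=\var(\lambda(p))$. Conditions
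(H1)--(H4) are then immediate.

(\emph{Point a.}) Apply this to a reduced query decomposition of width $\qw(Q)$.

(\emph{Point b.}) Let $Q$ be the query that the proof of Theorem~\ref{theo:np}
builds from the lists $\{a\},\{b\},\{a\}$. Their only colouring is not convex, so
$\qw(Q)>k$. The tree built from this colouring in the if part has labels of size
at most $k$, contains every atom, and satisfies (Q2). Hence $\hw(Q)\leq k$.
\end{proof}

\end{document}
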